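\documentclass[10pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\mD}{\mathcal D}
\newcommand{\mE}{\mathcal E}
\newcommand{\mF}{\mathcal F}
\newcommand{\mG}{\mathcal G}
\newcommand{\mB}{\mathcal B}
\newcommand{\bN}{\mathbf N}
\newcommand{\RR}{\mathrm{RidgelessReLU}(\mD)}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bias}{\operatorname{Bias}}

\title[Typical Ridgeless ReLU Interpolants Improve with Width]{Typical Ridgeless ReLU Interpolants in $1D$ Improve with Width and Follow an Exact Learning Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

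\begin{abstract}
A one layer ReLU network with a linear unit can fit $m+1$ univariate datapoints with the minimal $\ell_2$-norm of its weights as soon as its width $n$ reaches $m$. Further neurons lower neither the training error nor the norm. We prove that they nevertheless lower the test error of a typical minimizer, and we compute by how much. Sample a smooth function $f_*$ on a uniform grid and draw a minimal norm interpolant of width $n$ uniformly at random. Over a polynomially large range of widths, its mean squared error is asymptotic to
\[
\frac{10\sqrt3-3}{1260}\cdot\frac{1}{n\,m^3}\int|f_*''|^{1/2}\int|f_*''|^{3/2}.
\]
We also prove a central limit theorem for its predictions and two-sided bounds on its uniform error. Away from the boundary, this error falls with the width to order $m^{-3}$, and to $O(m^{-4})$ where $f_*''\neq0$. The piecewise linear and the sparsest interpolants have the same norm but error of order $m^{-2}$. Near a simple inflection point no minimal norm interpolant improves on $m^{-3}$, so there a random wide one is as accurate as the best, up to a constant.
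\end{abstract}

\maketitle

\section{Introduction}
Neural networks often keep improving when they are made wider, long after they have become able to fit their training data. One explanation is that extra neurons give access to interpolants of smaller norm \cite{NTS}. Another is that width averages out the randomness of training, so that test error has a variance term inversely proportional to the width \cite{Geiger,Bahri}. The second effect is best understood when the network is close to a kernel method. It is harder to analyze when the weights are constrained to have minimal norm, since the neurons must then adapt jointly to the data.

In one dimension the two effects can be separated. Hanin \cite{Hanin} described all one layer ReLU networks with a linear unit that fit a dataset with minimal norm, and called them ridgeless ReLU interpolants. The minimal norm is attained with fewer neurons than datapoints, so beyond that width the first effect is absent. Yet there are infinitely many minimizers, because wherever the data is convex any convex interpolant is allowed. Hanin showed that on Lipschitz targets all of them have the optimal order of error. On smoother targets they are far from equivalent, and we ask: \emph{how accurate is a typical ridgeless interpolant of a given width?} For $m+1$ equally spaced samples and width $n$, our contributions are the following.
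\begin{enumerate}
\item We find the mean squared error, with its exact constant, and the limiting distribution of the predictions. The width and the sample size enter through the product $nm^3$. See Theorem \ref{T:main}.
\item We show that width raises the order of accuracy from two to three, and to four where the target has nonzero curvature. Near an inflection point, order three is the best available to any ridgeless interpolant. See Corollary \ref{C:rates}.
\end{enumerate}

\subsection{Setup and Informal Statement of Results}
We consider networks and weight costs
\[
z(x;\theta)=ax+b+\sum_{j=1}^nW_j^{(2)}\big[W_j^{(1)}x+b_j\big]_+,\qquad C(\theta)=\frac12\sum_{j=1}^n\Big(|W_j^{(1)}|^2+|W_j^{(2)}|^2\Big).
\]
The dataset is $\mD=\{(x_k,f_*(x_k)),\ k=0,\ldots,m\}$, with nodes $x_k=kh$ and $h=1/m$. As in \cite{Hanin}, $\RR$ is the set of functions computed by networks that fit $\mD$ at the least cost possible over all widths. Write $I_k=(x_k,x_{k+1})$, let $s_k$ be the slope of the data on $I_k$, and set
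\[
\epsilon_k=\sgn(s_k-s_{k-1}),\qquad P_k=|s_k-s_{k-1}|,\qquad 1\le k\le m-1,
\]
with $\epsilon_0=\epsilon_m=0$. Let $H_k(x)=[1-|x-x_k|/h]_+$.

Neuron $j$ changes the slope of $z$ by $c_j=W_j^{(2)}|W_j^{(1)}|$ at the knot $\xi_j=-b_j/W_j^{(1)}$. There is a choice of $(a,b)$, necessarily unique, for which $z$ fits $\mD$ if and only if $\sum_jc_jH_k(\xi_j)=\epsilon_kP_k$ for $1\le k\le m-1$. In that case
\[
C(\theta)\ge\sum_j|c_j|\ge\sum_{k=1}^{m-1}\sum_j|c_j|H_k(\xi_j)\ge\sum_{k=1}^{m-1}P_k .
\]
The cases of equality give the description in \cite{Hanin} (see also \cite{Debarre}). Call $I_k$ \emph{free} if $\epsilon_k\epsilon_{k+1}=1$. An interpolant is ridgeless exactly when each of its kinks lies in a free interval $I_k$ or at a node $x_k$, and has sign $\epsilon_k$.

Call a node \emph{isolated} if $\epsilon_k\ne0$ and it is not an endpoint of a free interval. All ridgeless interpolants have the same kink at such a node, and we spend one neuron on it. The other $n'\ge n-m$ neurons are described by their knots and their masses $t_j=|c_j|$. We give them the law proportional to
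\begin{equation}\label{E:law}
\prod_k\delta\Big(\sum_jt_jH_k(\xi_j)-P_k\Big)\prod_{j=1}^{n'}dt_j\,d\xi_j ,
\end{equation}
where $t_j>0$, each $\xi_j$ ranges over the free intervals, and $k$ ranges over the endpoints of free intervals. We write this measure out in \S\ref{S:pf}, where it is seen to be finite. The resulting function $z$ is the \emph{uniformly random ridgeless interpolant of width $n$}.

This law is inherited from Lebesgue measure on the parameters. Indeed, $dW^{(1)}_jdW^{(2)}_jdb_j=dW_j^{(1)}dc_j\,d\xi_j$, and for every $T>0$
\[
\int_\R e^{-(w^2+c^2/w^2)/2T}\,dw=\sqrt{2\pi T}\,e^{-|c|/T}.
\]
Thus $e^{-C(\theta)/T}d\theta$ induces a density proportional to $e^{-\sum_j|c_j|/T}$, which is constant on $\RR$. For data with no isolated nodes and no three consecutive collinear points, \eqref{E:law} is therefore the posterior of a Bayesian network with Gaussian weights and flat priors on the other parameters, conditioned to lie in $\RR$. The prior variance plays no role.

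\begin{theorem}[Informal Statement of Theorem \ref{T:main}]
The error of a uniformly random ridgeless interpolant of a smooth function is the sum of two terms:
\begin{itemize}
\item a Gaussian fluctuation with an explicit variance of order $1/(nm^3)$;
\item a bias that is $O(m^{-3})$ away from the boundary, and $O(m^{-4})$ if we also stay away from the zeros of $f_*''$.
\end{itemize}
\end{theorem}

\subsection{Statement of Results and Relation to Prior Work}
Fix $2<r\le4$ and a function $f_*\in C^r[0,1]$ that is not affine. For non-integer $r$, this is the usual H\"older class. Put
\[
g=f_*'',\qquad L_*=\int_0^1|g|^{1/2}.
\]
We let $m\to\infty$, with $n=n(m)$ such that
\begin{equation}\label{E:regime}
\nu:=n/m\quad\text{grows faster than every power of }\log m .
\end{equation}
For example, any $n\ge m^{1.01}$ is allowed. Finally, define
\begin{equation}\label{E:V}
V(p)=\frac{p^2(1-p)^2}{12}\Big(\sqrt3+2(\sqrt3-1)p(1-p)\Big),\qquad\kappa=2\int_0^1V(p)\,dp=\frac{10\sqrt3-3}{1260}.
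\end{equation}

\begin{theorem}\label{T:main}
Assume \eqref{E:regime}, and let $z$ be the uniformly random ridgeless interpolant of width $n$. Let $J\subset(0,1)$ be a closed interval with $\int_J|g|>0$. Put $r_J=r$ if $g$ has no zero in $J$, and $r_J=\min\{r,3\}$ otherwise. The following hold, with constants depending only on $f_*$, $r$ and $J$.
\begin{enumerate}
\item With probability tending to one,
\[
\|z-f_*\|_{L^2(J)}=(1+o(1))\Big(\frac{\kappa L_*}{nm^3}\int_J|g|^{3/2}\Big)^{1/2}+O(m^{-r_J}).
\]
This also holds for $J=[0,1]$, with $r_J$ replaced by $\min\{r,5/2\}$.
\item With probability tending to one,
\[
c\sqrt{\frac{\log m}{nm^3}}-Cm^{-r}\ \le\ \sup_J|z-f_*|\ \le\ C\sqrt{\frac{\log m}{nm^3}}+Cm^{-r_J}.
\]
\item Suppose $n=o(m^{2r-3})$. If $x,p\in(0,1)$ and $g(x)\ne0$, then in distribution
\[
\sqrt{nm^3}\,(z-f_*)\Big(\frac{\lfloor mx\rfloor+p}{m}\Big)\longrightarrow\mathcal N\big(0,\ 2L_*|g(x)|^{3/2}V(p)\big).
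\]
\end{enumerate}
\end{theorem}

For $f_*\in C^4$, the first term in (1) dominates on all of $[0,1]$ when $n=o(m^2)$, on interior intervals when $n=o(m^3)$, and on interior intervals free of zeros of $g$ when $n=o(m^5)$. We prove Theorem \ref{T:main} in \S\ref{S:pf}. First we use it to compare the typical interpolant with the other elements of $\RR$.

\begin{corollary}[Typical, sparse and best ridgeless interpolants]\label{C:rates}
In the setting of Theorem \ref{T:main}, the following hold for large $m$.
\begin{enumerate}
\item Every network with $O(m)$ neurons has uniform error at least $cm^{-2}$ on $J$. This includes the piecewise linear interpolant of $\mD$ and the sparsest elements of $\RR$.
\item If $n\ge m^{2r_J-3}\log m$, then $\sup_J|z-f_*|\le Cm^{-r_J}$ with probability tending to one.
\item Suppose $r\ge3$ and $g(x_*)=0\ne g'(x_*)$ at an interior point $x_*$ of $J$. Then every $f\in\RR$ has $\sup_J|f-f_*|\ge cm^{-3}$, and with probability tending to one
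\[
\sup_J|z-f_*|\asymp\sqrt{\frac{\log m}{nm^3}}+\frac1{m^3}.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), take a subinterval of $J$ on which $|g|\ge c$. The network is affine on a part of it of length at least $c/m$. A second difference taken there vanishes for the network and has size at least $cm^{-2}$ for $f_*$. Claim (2) is immediate from Theorem \ref{T:main}(2). For (3), note that $\epsilon_k=\sgn\int H_kg$ takes opposite values on the two sides of $x_*$. So some interval within $O(h)$ of $x_*$ is not free, and $f$ is affine on it. A third difference on this interval gives the bound $cm^{-3}$. Combine this with both inequalities in Theorem \ref{T:main}(2).
\end{proof}

The optimal worst-case error for recovering a ball of $C^r$ from $m+1$ samples has order $m^{-r}$. Thus typical wide ridgeless interpolants attain the optimal exponent in the interior up to $r=3$, and up to $r=4$ where $g\ne0$. In the setting of (3), the typical interpolant becomes comparable to the best one precisely when $n\gtrsim m^3\log m$. The special treatment of the boundary is necessary. Every ridgeless interpolant is affine on $I_0$, which forces a uniform error of order $m^{-2}$ and an $L^2$ error at least of order $m^{-5/2}$ whenever $g(0)\neq0$.

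The function space form of the cost $C(\theta)$ comes from \cite{NTS,Savarese}. The set of minimizers is described in \cite{Hanin,Debarre}, and \cite{Debarre} also identifies its sparsest elements. Later work treats penalized biases \cite{BF}, noisy labels \cite{JVS} and classification \cite{Drabik}. The error bounds in \cite{Hanin}, and the recent multivariate ones in \cite{LSZ}, hold for all minimizers at once. By Corollary \ref{C:rates}(1), no bound of that kind can go below $m^{-2}$ in our setting.

Which minimizer is found by training was explored numerically in \cite{PPW}. For a fixed dataset and penalized biases, \cite{SKM} shows that the infinite width Gibbs predictor becomes piecewise linear at low temperature. The article \cite{Kobialka} studies Bayesian posteriors along minimal norm manifolds obtained by reallocating neurons. In the kernel regime, wide networks learn cubic splines \cite{Williams,JM}, which in general do not have minimal norm. The study of typical rather than worst-case interpolators goes back to the statistical mechanics of learning \cite{SST}; see also \cite{TKM}. We know of no earlier result that determines the error of typical minimal norm networks jointly in the width and the sample size. Our results concern the law \eqref{E:law} and make no claim about an optimization algorithm. They also leave open the proportional regime $n\asymp m$.

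Our proof uses exponential tilting followed by a local limit theorem. This is Khinchin's method \cite{Khinchin}, which Sinai \cite{Sinai} applied to random convex polygonal lines. The difficulty here is that there are about $m$ constraints, some of them arbitrarily degenerate, and that each involves only about $n/m$ neurons. We deal with this by localizing. The tilt solves a nonlinear spline system similar to Schaback's \cite{Schaback}, and we control it through the decay of inverses of band matrices \cite{Demko}.

\section{Proof of Theorem \ref{T:main}}\label{S:pf}
To study $z$ on one interval, we condition on all neurons outside a window of at most about $2\log^2m$ intervals around it. Propositions \ref{P:moves} and \ref{P:apriori} show that the window contains many neurons and has nondegenerate boundary conditions. The neurons inside are then independent tilted variables conditioned on their sum. Proposition \ref{P:tilt} shows that at the center of the window the tilt hardly depends on the boundary conditions, and Proposition \ref{P:lclt} gives the fluctuations. Propositions \ref{P:local} and \ref{P:density} turn these facts into a bias bound and a variance formula, from which the theorem follows.

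Throughout, $m$ is large and $c,C>0$ are constants that may change from line to line. For a neuron in a free interval $I_k$ we use the coordinates
\[
\alpha=tH_k(\xi),\qquad\beta=tH_{k+1}(\xi),\qquad dt\,d\xi=\frac{h\,d\alpha\,d\beta}{\alpha+\beta},
\]
and we say that $\alpha$ is attached to node $k$ and $\beta$ to node $k+1$. An assignment of the $n'$ neurons to free intervals is \emph{admissible} if every endpoint of a free interval has a coordinate attached to it. The constraint at node $k$ says that the attached coordinates lie on the simplex where their sum is $P_k$. By \eqref{E:law} we mean the sum, over admissible assignments, of the product of the Lebesgue measures on these simplices, weighted by $\prod_j(\alpha_j+\beta_j)^{-1}$. Lebesgue measure on a simplex is taken in all coordinates but one. The total mass is finite because $\alpha+\beta\ge2\sqrt{\alpha\beta}$.

Let $N_k$ be the number of neurons in $I_k$, and let $Z(\bN;P)$ be the mass of one assignment with counts $\bN=(N_k)$. The probability of $\bN$ is proportional to
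\[
W(\bN)=Z(\bN;P)\Big/\prod_kN_k!\,.
\]
We write $e_k$ for the coordinate vectors.

\begin{proposition}[Adding and removing a neuron]\label{P:moves}
Let $\bN$ be admissible, let $I_k$ be free, and put $M_k=N_{k-1}+N_k+N_{k+1}$. Then
\begin{align}
W(\bN+e_k)&\ge\frac{c\min\{P_k,P_{k+1}\}}{(N_k+1)M_k}\,W(\bN),\label{E:add}\\
W(\bN-e_k)&\ge\frac{cN_k^2}{\max\{P_k,P_{k+1}\}}\,W(\bN)\qquad\text{if }N_k\ge6.\label{E:remove}
\end{align}
\end{proposition}
\begin{proof}
Rescale each simplex to have sum one. If neuron $j$ lies in $I_{k(j)}$, this gives
\[
Z(\bN;P)=\prod_lP_l^{-1}\int\prod_j\Big(\frac{\alpha_j}{P_{k(j)+1}}+\frac{\beta_j}{P_{k(j)}}\Big)^{-1},
\]
where the domain of integration no longer depends on $P$. Suppose $P'$ is obtained by multiplying $P_k$ and $P_{k+1}$ by numbers in $[\eta,1]$. Only $M_k$ factors in the integrand change, and each is multiplied by a number in $[\eta,1]$. Hence
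\begin{equation}\label{E:scale}
\eta^{M_k}Z(\bN;P)\le Z(\bN;P')\le\eta^{-2}Z(\bN;P).
\end{equation}
We also have
\begin{equation}\label{E:conv}
Z(\bN+e_k;P)=\int_0^{P_k}\!\!\int_0^{P_{k+1}}Z(\bN;P-\alpha e_k-\beta e_{k+1})\,\frac{d\beta\,d\alpha}{\alpha+\beta}.
\end{equation}
Restricting to $\alpha,\beta\le\min\{P_k,P_{k+1}\}/(2M_k)$ and using \eqref{E:scale} proves \eqref{E:add}.

For \eqref{E:remove}, fix a neuron in $I_k$. By symmetry and Markov's inequality, at least a third of the mass $Z(\bN;P)$ comes from configurations in which this neuron has $\alpha\le3P_k/N_k$ and $\beta\le3P_{k+1}/N_k$. On that range we apply \eqref{E:conv} to $\bN-e_k$, then \eqref{E:scale} with $\eta=1/2$, and then $\alpha+\beta\ge2\sqrt{\alpha\beta}$. We obtain
\[
Z(\bN;P)\le CN_k^{-1}\sqrt{P_kP_{k+1}}\;Z(\bN-e_k;P),
\]
which implies \eqref{E:remove}.
\end{proof}

We now choose the windows. Let $\rho=\min\{r-2,1\}$, and fix $C_0>0$ with $|g(x)-g(y)|\le C_0|x-y|^\rho$. For $0\le i<m$ put
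\[
\gamma_i=|g(x_i)|,\qquad\mu_i=\nu\sqrt{\gamma_i},\qquad K_i=\Big\lfloor\min\big\{\log^2m,\ m(\gamma_i/2C_0)^{1/\rho},\ i,\ m-i\big\}\Big\rfloor-4 .
\]
Call $i$ \emph{active} if $K_i\ge1$ and $\gamma_i\ge1/\nu$. In that case $\mu_i\ge\sqrt\nu$, and the \emph{window} of $i$ consists of the intervals $I_k$ with $|k-i|\le K_i$. Within distance $(K_i+4)h$ of $x_i$ we have $g/g(x_i)\in[1/2,3/2]$. Since $\epsilon_kP_k=\int H_kg$, it follows that
\begin{equation}\label{E:comparable}
\epsilon_k=\sgn g(x_i),\qquad\tfrac12h\gamma_i\le P_k\le\tfrac32h\gamma_i\qquad\text{for }|k-i|\le K_i+3 .
\end{equation}
For a free interval $I_k$, let $A_k$ and $B_k$ be the sums of the coordinates $\alpha$ and $\beta$ of its neurons, and let $w_k=m\max\{P_k,P_{k+1}\}$. Note that $w_k\le\gamma_k+Ch^\rho$.

\begin{proposition}[A priori bounds]\label{P:apriori}
With probability tending to one, all of the following hold.
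\begin{itemize}
\item[(a)] $N_l\le C(\nu\sqrt{w_l}+\sqrt\nu)$ for every free $I_l$.
\item[(b)] $c\mu_i\le N_k\le C\mu_i$ whenever $i$ is active and $|k-i|\le K_i+1$.
\item[(c)] $A_k,B_k\ge ch\gamma_i$ whenever $i$ is active and $|k-i|\le K_i$.
\end{itemize}
\end{proposition}
\begin{proof}
There are $O(m^2)$ assertions. By \eqref{E:regime}, it suffices to show that each fails with probability $O(e^{-c\sqrt\nu})$, apart from the event that an earlier part fails.

(a) Since $g\not\equiv0$, at least $cm$ free intervals have $\min\{P_k,P_{k+1}\}\ge ch$. As $\sum_kM_k\le3n$, for every $\bN$ at least $cm$ of these also satisfy $k\ne l$ and $M_k\le C\nu$. For such $k$, if $N_l=j\ge6$, Proposition \ref{P:moves} gives
\[
W(\bN-e_l+e_k)\ge\frac{cj^2}{w_l\nu^2}\,W(\bN).
\]
Sum over these $k$ and over all $\bN$ with $N_l=j$. Each count vector occurs at most $m$ times on the left, so
\[
\PP(N_l=j-1)\ge\frac{cj^2}{w_l\nu^2}\,\PP(N_l=j).
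\]
Beyond $j=C\nu\sqrt{w_l}+6$ the probabilities therefore at least halve at each step. This proves (a).

(b) Write $\mu=\mu_i$. By (a) and \eqref{E:comparable}, $N_k\le C_1\mu$ for $|k-i|\le K_i+2$. For the lower bound, let $E_j$ be the event that $N_k=j$ and $N_{k\pm1}\le C_1\mu$. Suppose $j\le\mu$ and $\bN\in E_j$, and let $l\ne k$ satisfy $N_l\ge6$. Then $\bN-e_l+e_k\in E_{j+1}$, and Proposition \ref{P:moves} gives
\[
W(\bN-e_l+e_k)\ge\frac{c\gamma_iN_l^2}{(j+1)\mu}\,W(\bN).
\]
Multiply by $N_l/n$ and sum over $l$ and $\bN$. These intervals $I_l$ contain at least $n/2$ neurons in total, so $\sum_lN_l^3/n\ge\nu^2/8$ by H\"older's inequality. On the left, each $\bN'\in E_{j+1}$ receives total weight at most $\sum_l(N'_l+1)/n\le2$. Since $\gamma_i\nu^2=\mu^2$, we find
\[
\PP(E_{j+1})\ge\frac{c\mu}{j+1}\,\PP(E_j).
\]
So for some $c'>0$ these probabilities at least double at each step up to $j=2c'\mu$. Their sum over $j\le c'\mu$ is thus $O(2^{-c'\mu})$.

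(c) Let $Z_N(A,B)$ denote $Z$ for a single interval with $N$ neurons and totals $A,B$. Condition on counts satisfying (b), and on $A_{k-1}$ and $B_{k+1}$. Then $(A_k,B_k)$ has density on $(0,P_k)\times(0,P_{k+1})$ proportional to
\[
Z_{N_{k-1}}(A_{k-1},P_k-A)\;Z_{N_k}(A,B)\;Z_{N_{k+1}}(P_{k+1}-B,B_{k+1}).
\]
The two outer factors define a finite product measure. By \eqref{E:scale} with $\eta=1/2$, it gives at least a fraction $2^{-N_{k-1}-N_{k+1}-2}$ of its mass to the set $\{A\ge P_k/2,\ B\ge P_{k+1}/2\}$. For the middle factor, the arithmetic-geometric mean inequality and Dirichlet's integral give
\[
\frac{(AB)^{N-1}}{\Gamma(N)^2}\Big(\frac N{A+B}\Big)^N\le Z_N(A,B)\le\Big(\frac\pi2\Big)^N\frac{(AB)^{N/2-1}}{\Gamma(N/2)^2}.
\]
Use the lower bound on the set above and the upper bound on $\{AB\le\eta P_kP_{k+1}\}$. By Stirling's formula and \eqref{E:comparable}, the latter set has conditional probability at most $C^\mu\eta^{N_k/2-1}$. This is at most $e^{-\mu}$ if $\eta$ is a small enough constant. Outside this set, $A_k\ge\eta P_k$ and $B_k\ge\eta P_{k+1}$.
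\end{proof}

The next two propositions are stated on the integer grid, so that in them $H_k(y)=[1-|y-k|]_+$. A \emph{spline} is a function $v=\sum_kv_kH_k$.

\begin{proposition}[The tilt forgets the ends of the window]\label{P:tilt}
Let $\Omega=[-K,K+1]$, and let $q_k\in[c,C]$ be given for each integer $k\in\Omega$. There is a unique positive spline $u$ on $\Omega$ with
\begin{equation}\label{E:tilt}
\int_\Omega H_ku^{-2}=q_k\qquad\text{for all }k,
\end{equation}
and $u\asymp1$ uniformly in $K$. Suppose further that $q_k=\int H_kG$ at all interior nodes, where $G:\Omega\to[1/2,3/2]$ is continuous. Let $\bar u$ be the spline interpolating $G^{-1/2}$, and let $\delta=\sup_\Omega|G-\bar u^{-2}|$. Then
\begin{equation}\label{E:forget}
|u(y)^{-2}-G(y)|\le C\big(\delta+e^{-c\operatorname{dist}(y,\partial\Omega)}\big),\qquad y\in\Omega.
\end{equation}
\end{proposition}
\begin{proof}
The function $\int_\Omega u^{-1}+\sum_kq_ku_k$ is strictly convex on the positive orthant. Its sublevel sets are compact, because the integral diverges if some $u_k\to0$ while the other coefficients stay bounded. It therefore has a unique critical point, and the critical point equation is \eqref{E:tilt}. On each unit interval,
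\[
\frac1{u_ku_{k+1}}=\int_k^{k+1}u^{-2}\le q_k+q_{k+1}\le C .
\]
Since $u_kH_k\le u$, the Cauchy--Schwarz inequality now gives $u_kq_k\le\int_{\Omega\cap[k-1,k+1]}u^{-1}\le C$. Thus $u\le C$, and the last display then gives $u\ge c$.

For any weight $\omega\asymp1$, the matrix $\mathbf G=(\int_\Omega\omega H_kH_l)_{k,l}$ is symmetric and tridiagonal, with spectrum in some interval $[c,C]$. In the series $\mathbf G^{-1}=C^{-1}\sum_{j\ge0}(\mathrm{Id}-\mathbf G/C)^j$, the $j$th term vanishes at entries with $|k-l|>j$. Hence
\begin{equation}\label{E:demko}
|(\mathbf G^{-1})_{kl}|\le Ce^{-c|k-l|}.
\end{equation}
Take $\omega=(u+\bar u)/(u\bar u)^2$, so that $\omega\,(u-\bar u)=\bar u^{-2}-u^{-2}$. Then $\mathbf G$ maps the coefficients of $u-\bar u$ to the vector with entries $\int_\Omega H_k\bar u^{-2}-q_k$. These entries are at most $\delta$ in absolute value at interior nodes, and they are bounded at the two ends. Now \eqref{E:forget} follows from \eqref{E:demko}.
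\end{proof}

Next let $\Omega$ be a union of one or two disjoint closed intervals with integer endpoints, containing $d$ integers in all. Let $u\asymp1$ be a spline on $\Omega$, and let $(\tau_j,y_j)$, $1\le j\le N$, be independent with density
\begin{equation}\label{E:iid}
U^{-1}e^{-\tau u(y)}\quad\text{on }(0,\infty)\times\Omega,\qquad U=\int_\Omega u^{-1}\asymp d .
\end{equation}
Put $Y=(\tau H_k(y))_k\in\R^d$ and $S=\psi(y)+\tau\phi(y)$, where $\psi$ and $\phi$ are bounded by one and continuous on each open unit interval. Let $R$ be the residual of $S$ after its $L^2$ projection onto affine functions of $Y$, and let $\sigma^2=\E R^2$. Let $\mG$ be the event that each unit interval of $\Omega$ contains at least four of the $y_j$. Conditioning on $\sum_jY_j$ is understood through simplex integrals, as in \eqref{E:law}.

\begin{proposition}[Conditioned sums]\label{P:lclt}
If $N\to\infty$, $d\le N^{o(1)}$, and $\lambda$ is real with $|\lambda|\le N^{o(1)}$, then
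\[
\E\Big[\exp\Big(\frac\lambda{\sqrt N}\sum_j(S_j-\E S)\Big)\ \Big|\ \sum_jY_j=N\E Y,\ \mG\Big]=(1+o(1))\,e^{\lambda^2\sigma^2/2}.
\]
\end{proposition}
\begin{proof}
We write $\Lambda$ for positive quantities bounded by $N^{o(1)}$, and we identify $\zeta\in\R^d$ with the spline $\zeta(y)$. Conditioning on $y$ gives
\[
\Var(\zeta\cdot Y)\ge U^{-1}\int_\Omega\zeta^2u^{-3}\ge c|\zeta|^2/d.
\]
So the projection of $S$ has coefficients at most $\Lambda$, and $R=\psi_1(y)+\tau\phi_1(y)$ with $|\psi_1|,|\phi_1|\le\Lambda$. Set $\vartheta=\lambda/\sqrt N$ and
\[
M(\vartheta,\zeta)=\E\,e^{\vartheta R+\mathrm i\zeta\cdot(Y-\E Y)},\qquad\Phi_\vartheta(\zeta)=\E\Big[\mathbf 1_\mG\prod_je^{\vartheta R_j+\mathrm i\zeta\cdot(Y_j-\E Y)}\Big].
\]
Under the conditioning, $\sum_j(S_j-\E S)=\sum_jR_j$. The simplex integrals are continuous in the prescribed totals, by dominated convergence, and we will see that $\Phi_\vartheta$ is integrable. By Fourier inversion, the conditional expectation in the statement therefore equals $\int\Phi_\vartheta/\int\Phi_0$. We need four estimates.

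First, let $\Sigma$ be the covariance matrix of $Y$. Since $R$ is centered and uncorrelated with $Y$, and $\tau$ has exponential tails, Taylor expansion gives
\begin{equation}\label{E:center}
M(\vartheta,\zeta)^N=e^{\lambda^2\sigma^2/2}\,e^{-N\zeta\cdot\Sigma\zeta/2}\big(1+O(\Lambda N^{-1/5})\big),\qquad|\zeta|\le N^{-2/5}.
\end{equation}
In particular, $M(\vartheta,0)^N$ and $M(2\vartheta,0)^N$ are at most $e^\Lambda$.

Second, put $\ell=\min\{|\zeta|,1\}$. We have $|\zeta(y)|\ge|\zeta|/(2\sqrt d)$ on a set of length at least $1/4$. Integrating out $\tau$, we obtain
\[
|M(0,\zeta)|\le\E\big(1+\zeta(y)^2/u(y)^2\big)^{-1/2}\le1-\ell^2/\Lambda .
\]
Because $\E R=0$, we also have $|M(\vartheta,\zeta)-M(0,\zeta)|\le\Lambda(|\vartheta|\ell+\vartheta^2)$. Hence
\begin{equation}\label{E:outer}
|M(\vartheta,\zeta)|^N\le e^{-N^{1/6}},\qquad|\zeta|\ge N^{-2/5}.
\end{equation}

Third, each unit interval has probability at least $c/d$, so $\PP(\mG^c)\le e^{-N/\Lambda}$. By Cauchy--Schwarz,
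\begin{equation}\label{E:G}
|\Phi_\vartheta(\zeta)-M(\vartheta,\zeta)^N|\le M(2\vartheta,0)^{N/2}\,\PP(\mG^c)^{1/2}\le e^{-N^{1/6}}.
\end{equation}

Fourth, for a unit interval $I=(k,k+1)$, integrating out $\tau$ gives
\[
\big|\E[e^{\vartheta R+\mathrm i\zeta\cdot Y}\mid y\in I]\big|\le C\int_I\frac{dy}{1+|\zeta(y)|}\le C\big(1+|\zeta_k|+|\zeta_{k+1}|\big)^{-3/4}.
\]
Condition on which interval contains each $y_j$. On $\mG$, use this bound for four points in each interval, and for the other points use the bound $\E[e^{\vartheta R}\mid y\in I]$. The latter quantity is at least $1/2$, so
\begin{equation}\label{E:decay}
|\Phi_\vartheta(\zeta)|\le C^dM(\vartheta,0)^N\prod_k(1+|\zeta_k|)^{-3/2}\le e^\Lambda\prod_k(1+|\zeta_k|)^{-3/2}.
\end{equation}

On $|\zeta|\ge N^{-2/5}$, write $|\Phi_\vartheta|=|\Phi_\vartheta|^{1/4}|\Phi_\vartheta|^{3/4}$. Bound the first factor by \eqref{E:outer} and \eqref{E:G}, and the second by \eqref{E:decay}. This region contributes at most $e^{\Lambda-N^{1/6}/4}$ to $\int\Phi_\vartheta$. On the other hand, by considering a cube of side $1/N$, we see that
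\[
\mathcal Z:=\int_{|\zeta|\le N^{-2/5}}e^{-N\zeta\cdot\Sigma\zeta/2}\,d\zeta\ge\tfrac12N^{-d}\ge e^{-\Lambda}.
\]
Thus \eqref{E:center} and \eqref{E:G} give $\int\Phi_\vartheta=(1+o(1))e^{\lambda^2\sigma^2/2}\mathcal Z$. Divide by the same formula for $\lambda=0$.
\end{proof}

We return to the network. Fix an active $i$, and let $\mF_i$ be generated by the labels and the coordinates of the neurons outside its window. This determines the number $N$ of neurons inside. It also determines the total $Q_k$ of their coordinates attached to each node $k$ of the window, and $Q_k=P_k$ except at the two ends. Let $\mE_i\in\mF_i$ be the event that
\[
c\mu_i\le\frac N{2K_i+1}\le C\mu_i\qquad\text{and}\qquad Q_k\ge ch\gamma_i\ \text{ at both ends},
\]
with the constants of Proposition \ref{P:apriori}. Let $\mG_i$ be the event that each interval of the window has at least four neurons. With probability tending to one, $\mE_i\cap\mG_i$ holds for all active $i$ simultaneously.

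On $\mE_i$, pass to the variable $y=(\xi-x_i)/h$ and apply Proposition \ref{P:tilt} with
\[
K=K_i,\qquad q_k=\frac{Q_{i+k}}{h\gamma_i},\qquad G(y)=\frac{g(x_i+hy)}{g(x_i)}.
\]
With $u$ and $U$ so obtained, rescale the masses to $\tau_j=Nt_j/(Uh\gamma_i)$. Under \eqref{E:iid} we have $\E Y_k=q_k/U$, so the constraints in the window read $\sum_jY_j=N\E Y$. The factor $\prod_je^{-\tau_ju(y_j)}$ is constant on this constraint set. Hence, \emph{given $\mF_i$ and $\mG_i$, the neurons in the window have exactly the conditioned law of Proposition \ref{P:lclt}}. That proposition applies uniformly in $i$, because $d\le2\log^2m$, $N\ge c\sqrt\nu$, and \eqref{E:regime} holds.

For $p\in[0,1]$, let $\phi_p(y)=\min\{y,p\}-yp$ on $[0,1]$, extended by zero. On $\mE_i$ define
\begin{equation}\label{E:var}
D_i(p)=\min_{v\text{ spline}}\int_\Omega(\phi_p-v)^2u^{-3},\qquad\sigma_i^2(p)=2\nu\gamma_i^2\,\frac UN\,D_i(p).
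\end{equation}
Since $N/U\asymp\mu_i$ and $u\asymp1$, we have $\sigma_i^2(p)\le C\gamma_i^{3/2}$ and $\sigma_i^2(1/2)\ge c\gamma_i^{3/2}$. For fixed $\eta>0$ we also define the \emph{bulk}
\[
\mB_\eta=\{i:\ \gamma_i\ge\eta,\ \eta\le x_i\le1-\eta\}.
\]
For large $m$, each $i\in\mB_\eta$ is active and has $K_i=\lfloor\log^2m\rfloor-4$.

\begin{proposition}[The error on one interval]\label{P:local}
There is a decomposition
\[
z-f_*=(nm^3)^{-1/2}X+\Bias
\]
with the following properties. On $I_i$, the function $X$ depends only on the neurons in the window of $i$, and it vanishes unless $i$ is active and $\mE_i\cap\mG_i$ holds. On $\mE_i$, uniformly in $i$, $p$ and $|\lambda|\le\log m$,
\begin{equation}\label{E:mgf}
\E\big[e^{\lambda X(x_i+ph)}\mid\mF_i,\mG_i\big]=(1+o(1))\,e^{\lambda^2\sigma_i^2(p)/2}.
\end{equation}
With probability tending to one,
\begin{align}
\sup_{I_i}|\Bias|&\le Ch^2\big(h^\rho+\nu^{-1}+e^{-c\min\{i,m-i\}}\big)&&\text{for all }i,\label{E:bias}\\
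\sup_{I_i}|\Bias|&\le C_\eta h^r&&\text{for all }i\in\mB_\eta.\label{E:bias-bulk}
\end{align}
\end{proposition}
\begin{proof}
The function $z-f_*$ vanishes at both ends of $I_i$, and $\phi_p$ is the Green's function of $-d^2/dy^2$ on $[0,1]$. For active $i$, on $\mE_i\cap\mG_i$, this gives
\[
(z-f_*)(x_i+ph)=-\epsilon_ih^2\gamma_i\Big(\frac UN\sum_jS_j-\int\phi_pG\Big),\qquad S_j=\tau_j\phi_p(y_j).
\]
We have $U\,\E S=\int\phi_pu^{-2}$ and $h^2\sqrt{nm^3}=\sqrt\nu$. Accordingly we set
\[
X=-\epsilon_i\sqrt\nu\,\gamma_i\frac UN\sum_j(S_j-\E S),\qquad\Bias=-\epsilon_ih^2\gamma_i\int\phi_p\,(u^{-2}-G).
\]
In all other cases we set $X=0$.

Let $v$ attain the minimum in \eqref{E:var}. Then $\phi_p-v$ is orthogonal in $L^2(u^{-3}dy)$ to all splines, including $u$ itself. This says that $\tau(\phi_p-v)(y)$ is orthogonal to each $Y_k$ and has mean zero. It is therefore the residual $R$, and $\sigma^2=2D_i(p)/U$. Proposition \ref{P:lclt}, applied with the parameter $-\epsilon_i\lambda\sqrt\nu\gamma_iU/\sqrt N=O(\log^2m)$, gives \eqref{E:mgf}.

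For active $i$, \eqref{E:forget} gives $|\Bias|\le Ch^2\gamma_i(\delta+e^{-cK_i})$ on $I_i$. On each unit interval, $\bar u^{-2}$ lies between the endpoint values of $G$, so $\delta\le C_0h^\rho/\gamma_i$. The definition of $K_i$ and the inequality $\gamma e^{-cm\gamma^{1/\rho}}\le Ch^\rho$ now give \eqref{E:bias}. For $i\in\mB_\eta$, the function $|g|^{-1/2}$ has bounded $C^{r-2}$ norm on the window. Since $r-2\le2$, the error of linear interpolation gives $\delta\le C_\eta h^{r-2}$, which proves \eqref{E:bias-bulk}.

Finally, the total mass of the neurons in $I_i$ is at most $P_i+P_{i+1}$ if $I_i$ is free, and is zero otherwise. So in every case $|z-f_*|\le Ch^2(\gamma_i+h^\rho)$ on $I_i$. If $i$ is not active, then $\gamma_i<1/\nu$, or $\gamma_i\le Ch^\rho$, or $\min\{i,m-i\}<5$. Each of these implies \eqref{E:bias}.
\end{proof}

The variance in \eqref{E:var} still involves the random ratio $N/U$. We determine it by letting two distant windows exchange neurons.

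\begin{proposition}[The density of knots and the variance]\label{P:density}
Fix $\eta>0$. With probability tending to one, uniformly over $i\in\mB_\eta$ and $p\in[0,1]$,
\[
N_i=(1+o(1))\frac{\nu\sqrt{\gamma_i}}{L_*},\qquad\sigma_i^2(p)=2L_*\gamma_i^{3/2}V(p)+o(1).
\]
\end{proposition}
\begin{proof}
For $i\in\mB_\eta$, \eqref{E:forget} shows that $u\to1$ uniformly on $|y|\le K_i/2$. Apply Proposition \ref{P:lclt} with $S=\mathbf 1_{(0,1)}(y)$ and $\lambda=\pm\log m$. Since $\sigma^2\le1$, outside an event of conditional probability $O(e^{-(\log m)^2/2})$ we have
\begin{equation}\label{E:count}
N_i=\frac NU\int_0^1u^{-1}+O(\sqrt N\log m)=(1+o(1))\frac NU .
\end{equation}

Now fix $0<\eta'<\min\{\eta,1\}$, and take $i'\in\mB_{\eta'}$ with $|i-i'|>3\log^2m$. Condition on the neurons outside the union of the two windows. This fixes the totals at all their nodes and the combined number of neurons in them. Measure masses in both windows in units of $h\gamma_i$. The solution of \eqref{E:tilt} is then unchanged on the first window, and on the second it is $\sqrt{\gamma_i/\gamma_{i'}}$ times the tilt associated with $i'$. Proposition \ref{P:lclt} applies to the union. The argument for \eqref{E:count}, used for each of the two central intervals, gives
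\[
N_{i'}=(1+o(1))\sqrt{\gamma_{i'}/\gamma_i}\;N_i .
\]
By a union bound on the event of Proposition \ref{P:apriori}, this and \eqref{E:count} hold for all such $i,i'$ with probability tending to one. For a given $i$, the intervals $I_{i'}$ that we have omitted contain $O(n\sqrt{\eta'})+o(n)$ neurons, by Proposition \ref{P:apriori}(a). Summing over $i'$ therefore yields
\[
n\big(1+O(\sqrt{\eta'})+o(1)\big)=\frac{mN_i}{\sqrt{\gamma_i}}\big(L_*+O(\sqrt{\eta'})+o(1)\big).
\]
Since $\eta'$ is arbitrary, this proves the first claim.

In view of \eqref{E:var} and \eqref{E:count}, it remains to show that $D_i(p)\to V(p)$. By \eqref{E:demko}, the coefficients of the minimizer in \eqref{E:var} decay exponentially away from the origin, uniformly in $p$. The same is true for the unweighted problem on $\R$. As $u\to1$ on $|y|\le K_i/2$, each minimizer is a competitor for the other problem with the same value up to $o(1)$. So $D_i(p)$ converges uniformly to the squared $L^2(\R)$ distance from $\phi_p$ to the splines.

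On $\R$, the Gram matrix of the $H_k$ has rows $(\frac16,\frac23,\frac16)$, and its inverse has entries $\sqrt3(\sqrt3-2)^{|k-l|}$. Writing $q=p(1-p)$, we have
\[
\int\phi_p^2=\frac{q^2}3,\qquad\int\phi_pH_0=\frac{q(2-p)}6,\qquad\int\phi_pH_1=\frac{q(1+p)}6 .
\]
The squared distance is therefore
\[
\frac{q^2}3-\frac{\sqrt3\,q^2}{36}\Big(5-2q-2(2-\sqrt3)(2+q)\Big)=\frac{q^2}{12}\big(\sqrt3+2(\sqrt3-1)q\big)=V(p).
\]
The value of $\kappa$ in \eqref{E:V} follows from $\int_0^1q^2\,dp=1/30$ and $\int_0^1q^3\,dp=1/140$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{T:main}]
The term $h^2/\nu$ in \eqref{E:bias} is $o((nm^3)^{-1/2})$. Apart from this term, \eqref{E:bias} and \eqref{E:bias-bulk} bound the bias by $Cm^{-r_J}$ uniformly on $J\subset(0,1)$, and by $Cm^{-\min\{r,5/2\}}$ in $L^2[0,1]$. It remains to study $X$.

\emph{Part (3).} By \eqref{E:mgf} and Proposition \ref{P:density}, the conditional moment generating function of $X$ at the given point converges in probability to that of the stated Gaussian. The bias is negligible by \eqref{E:bias-bulk}, since $n=o(m^{2r-3})$.

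\emph{Part (2).} By \eqref{E:mgf} and Chernoff's bound, $\PP(|X(x)|>C\sqrt{\log m})\le m^{-5}$ for each $x$. The function $z-f_*$ is $C$-Lipschitz, since it vanishes at the nodes and its second derivative has total variation at most $2\int|g|$. A union bound over a net of spacing $m^{-4}$ proves the upper bound.

For the lower bound, fix a small $\eta$ and choose $\lfloor\sqrt m\rfloor$ indices $i\in\mB_\eta$ with $I_i\subset J$ whose windows have disjoint closures. Condition on the set of labels in each window, on all neurons outside the windows, and on the events $\mG_i$. The windows are then independent, and on $\bigcap_i\mE_i$ each satisfies \eqref{E:mgf}. Apply the Paley--Zygmund inequality to $e^{\lambda X(x_i+h/2)}$, where $\lambda$ is a small multiple of $\sqrt{\log m}$. Since $\sigma_i^2(1/2)\asymp1$, it shows that $X(x_i+h/2)\ge c\sqrt{\log m}$ with conditional probability at least $m^{-1/4}$. With probability tending to one, this occurs in at least one window. Now use \eqref{E:bias-bulk}.

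\emph{Part (1).} Put
\[
T_i=\int_0^1X(x_i+ph)^2\,dp,\qquad\bar T_i=\kappa L_*\gamma_i^{3/2}.
\]
By \eqref{E:mgf}, the conditional second moment of $X(x_i+ph)$ is $\sigma_i^2(p)+o(1)$, and its fourth moment is bounded. Hence, for all $i$,
\[
\E T_i^2\le C,\qquad\E T_i\le C\gamma_i^{3/2}+o(1).
\]
In particular, the indices outside $\mB_\eta$ contribute $O(\eta)+o(1)$ to the mean of $h\sum_iT_i$. For $i\in\mB_\eta$, the variable
\[
\E[T_i\mid\mF_i]=\mathbf 1_{\mE_i}\,\PP(\mG_i\mid\mF_i)\Big(\int_0^1\sigma_i^2(p)\,dp+o(1)\Big)
\]
is bounded. By Propositions \ref{P:apriori} and \ref{P:density}, it differs from $\bar T_i$ by $o(1)$ in mean square, uniformly in $i$. If $|i-i'|>3\log^2m$, then $T_{i'}$ is $\mF_i$-measurable. So by Cauchy--Schwarz,
\[
\E\big[(T_i-\bar T_i)(T_{i'}-\bar T_{i'})\big]=\E\big[(\E[T_i\mid\mF_i]-\bar T_i)(T_{i'}-\bar T_{i'})\big]=o(1).
\]
There are only $O(m\log^2m)$ other pairs. Hence $h\sum(T_i-\bar T_i)$, summed over $i\in\mB_\eta$ with $I_i\subset J$, tends to zero in mean square. The intervals containing the endpoints of $J$ contribute $O(h)$ in mean. Letting $\eta\to0$, we conclude that
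\[
\int_JX^2\longrightarrow\kappa L_*\int_J|g|^{3/2}
\]
in probability, also when $J=[0,1]$. The triangle inequality in $L^2(J)$ finishes the proof.
\end{proof}

\end{document}
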